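# Grouping Loss and the Cost of Selective Recalibration: Matching Linear Selectors on Smoothed Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective recalibration rejects some inputs so that a simple recalibrator can produce reliable confidence on the rest. So far, its objective has been optimized through surrogate losses, with no guarantee of reaching the optimum. We study how much computation is needed to come within $\varepsilon$ of the best pair of a linear selector and a recalibrator, at the same target coverage. We assume subgaussian, Gaussian-smoothed embeddings in $\mathbb R^d$ and a finite family of finitely-valued recalibrators. The labels are arbitrary.

Let $\Gamma$ bound the grouping loss of the competing pair on the region it accepts, and put $\omega=1+\min\{\Gamma/\varepsilon^2,1/\varepsilon\}$. With the other parameters fixed, we learn a recalibrator and a randomized, nonlinear selector in time $\exp(O(\omega^2\log^4(d/\varepsilon)))$. This is quasi-polynomial when $\Gamma\le\varepsilon^2$, whatever happens on the rejected inputs. For small $\varepsilon$ and $d\ge10/\varepsilon^2$, every statistical query algorithm has cost $\exp(\Omega(\omega^2+\log d\log(1/\varepsilon)))$, even on Gaussian embeddings. In that model our exponent is therefore optimal up to polylogarithmic factors, for every $\Gamma$.

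## 1 Introduction

A classifier that informs medical or financial decisions should report confidence that agrees with its accuracy. Post-hoc methods such as temperature scaling (Guo et al., 2017) pursue this with very few parameters, and often fit one part of the input space much better than another. Zollo et al. (2024) proposed *selective recalibration* to exploit this. A selector and a recalibrator are trained together, so that the inputs the recalibrator cannot describe are rejected.

Their analysis shows, in a mixture model with outliers, that a perfectly calibrated pair exists. It leaves open whether such a pair can be found. Even for linear selectors, the search resembles agnostic learning of halfspaces, whose known algorithms take time exponential in $1/\varepsilon^2$. The usual ways around that cost need labels that are nearly deterministic somewhere, or constrained on both sides of the boundary. Here the label remains random even where the confidence is exactly right, and the rejected inputs may behave in any way.

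We show that, for linear selectors on smoothed embeddings, the difficulty is governed by the *grouping loss of the accepted region*. This is the variance of the true probability of correctness among accepted inputs that share a confidence value. A region can be calibrated because the recalibrator describes each of its points, or because large errors cancel. Regions of the first kind can be matched in quasi-polynomial time. Regions of the second kind can require exponential cost from statistical query algorithms.

Our contributions are as follows.

- **An algorithm for the joint objective.** For smoothed subgaussian embeddings, finitely many finitely-valued recalibrators and arbitrary labels, we meet the coverage constraint and come within an additive $\varepsilon$ of every pair with grouping loss at most $\Gamma$. The competing selector may use a different union of $k$ halfspaces at each confidence level. The exponent of the running time is $\omega^2$ times a polynomial in $k$, the tail parameter and logarithms (Theorem 1).
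- **A nearly matching lower bound.** In high dimension, statistical query algorithms need an exponent of order $\omega^2$, already for one halfspace. They need superpolynomial cost even at $\Gamma=0$ (Theorem 2).
- **A limit on the selector class.** If unions are replaced by intersections of two halfspaces, the statistical query cost at coverage $\varepsilon$ is exponential even at $\Gamma=0$ (Theorem 3).

These are results about computational complexity. The constants are large, and we do not propose the algorithm as a practical training method.

## 2 Related Work

Fisch et al. (2022) introduced selection for the purpose of calibration, and Zollo et al. (2024) added a jointly trained recalibrator. Both use differentiable surrogates. Grouping loss comes from the decomposition of proper scores (Kull & Flach, 2015), and Perez-Lebel et al. (2023) estimate it for neural networks. There it measures the quality of a predictor. We are not aware of earlier work in which it determines computational cost.

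Polynomial regression agnostically learns Gaussian halfspaces in time $d^{\mathrm{poly}(1/\varepsilon)}$ (Kalai et al., 2008), and statistical query algorithms need $d^{\Omega(1/\varepsilon^2)}$ (Diakonikolas et al., 2021). Upper bounds with exponent $\mathrm{poly}(1/\varepsilon)$ extend to smoothed subgaussian inputs (Kane et al., 2013; Chandrasekaran et al., 2024). Localization gives faster approximation algorithms (Daniely, 2015; Awasthi et al., 2017), and Diakonikolas, Kane & Ma (2026) give a quasi-polynomial approximation scheme for functions of halfspaces. The excess error of such schemes scales with the optimal classification error, which is a constant when labels are random.

The closest algorithms concern Massart noise (Diakonikolas et al., 2022) and reliable learning (Kalai et al., 2012; Diakonikolas, Ren & Zarifis, 2024; see also Diakonikolas, Iakovidis, Kane & Ma, 2026). For Gaussian halfspaces, the exponent of $d$ in these models is $O(\log(1/\varepsilon))$. Massart noise constrains labels on both sides of the boundary, and reliable learning requires a deterministic label on the accepted side. We need neither condition, and we do not need to know the input distribution.

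Several of our tools are borrowed. Repeating a random search whose progress cannot be checked comes from the Massart and reliable learners above. Growing a subspace one step at a time follows Diakonikolas et al. (2025). We use the multicalibration procedure of Hébert-Johnson et al. (2018), and optimize against a multicalibrated predictor as in omniprediction (Gopalan et al., 2022). The approximation step uses Fourier mollification (Diakonikolas et al., 2010). The lower bounds use hidden directions (Diakonikolas et al., 2017) and oscillating ridge functions (Song et al., 2017). Our main new step is the alternative in Lemmas 4 and 5: a multicalibrated predictor either supplies a good selector or has a gradient that reveals a missing direction.

## 3 Background

Let $x\in\mathbb R^d$ be the embedding computed by a fixed classifier, and let $y\in\{0,1\}$ indicate whether its prediction is correct. Write $\eta(x)=\mathbb E[y\mid x]$.

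### 3.1 Selective Recalibration

We identify a recalibrator $h$ with the top-label confidence $h(x)\in[0,1]$ that it produces. Each $h$ comes with a partition of $\mathbb R^d$ into at most $M$ *cells*, on each of which it is constant. For example, $h$ may be temperature scaling followed by rounding, with a cell for each predicted class and confidence value.

A selector $g:\mathbb R^d\to[0,1]$ accepts $x$ with probability $g(x)$. Define

$$
\operatorname{cov}(g)=\mathbb E g(x),\qquad
\operatorname{err}(g,h)=\sum_v\big|\mathbb E[g(x)(y-v)\mathbf 1\{h(x)=v\}]\big|,\qquad
\text{SR-ECE}(g,h)=\frac{\operatorname{err}(g,h)}{\operatorname{cov}(g)} .
$$

The last quantity is the $\ell_1$ calibration error on accepted inputs. The problem posed by Zollo et al. (2024) is to minimize it subject to $\operatorname{cov}(g)\ge\beta$.

### 3.2 Grouping Loss

The grouping loss of a pair is

$$
\operatorname{GL}(g,h)=\mathbb E\big[\operatorname{Var}\big(\eta(x)\mid \text{cell of }x,\ \text{accept}\big)\ \big|\ \text{accept}\big].
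$$

It does not depend on rejected inputs, and it does not count the randomness of $y$ given $x$.

## 4 Selection by Subspace Refinement

For each recalibrator and each of its cells $C$, we build a list of auxiliary predictors by a randomized search. A final optimization combines the lists. Appendix A specifies all parameters.

### 4.1 Auxiliary Predictor

A run of the search maintains a subspace $V$, initially $\{0\}$. It views each embedding in two ways:

- $b(x)$ is a finely discretized projection of $x$ onto $V$;
- $z=x+\sigma G$ is a noisy copy, with independent $G\sim N(0,I)$.

Each round fits a predictor $p(z,b)=(p_0,p_1)\in[0,1]^2$ of the vector $\xi=(\mathbf 1_C(x),\,y\mathbf 1_C(x))$. The predictor is multicalibrated against low-degree monomials in $z$, separately for each value of $b$. It is added to the list together with its map $b$.

### 4.2 Growing the Subspace

The round then chooses $A$ uniformly among $p_0$ and the functions $|p_1-cp_0|$, with $c$ on a grid in $[0,1]$. It draws a fresh $x$ and estimates

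$$
\sigma^{-1}\,\mathbb E_G\big[G\,A(x+\sigma G,b(x))\big] \tag{1}
$$

by sampling $G$. This is the gradient of the smoothed $A$ with $b$ held fixed. The estimate is added to $V$. A run has $J+1$ rounds, and many independent runs are made.

### 4.3 Joint Optimization

Let $\mathcal G_h$ consist of the selectors that, on each cell, are convex combinations of functions $x\mapsto\mathbb E_G\,\psi(p(z,b))$. Here $p$ is in the list for that cell, and $\psi$ maps its finitely many values into $[0,1]$. On fresh data, we minimize estimated SR-ECE over $h$ and $g\in\mathcal G_h$, subject to a slightly tightened coverage constraint. For each $h$ this is a linear-fractional program.

### 4.4 Inference

Given $x$, draw one pair $(p,\psi)$ from the mixture for its cell, and draw $G$. Accept with probability $\psi(p(x+\sigma G,b(x)))$, and report $h(x)$ on acceptance.

## 5 Theoretical Analysis

### 5.1 Setup

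#### 5.1.1 Data Generation Model

**Definition 1 (Smoothed embedding).** For $K\ge1$, the embedding is *$K$-smoothed* if $x=x_0+G_0$, where $G_0\sim N(0,I)$ is independent of $x_0$, and

$$
\mathbb P(|u\cdot x|\ge t)\le2e^{-t^2/(2K^2)}\qquad\text{for all unit }u\text{ and }t\ge0 .
$$

The law of $x_0$ is unknown, and $\eta$ is arbitrary. The definition covers all mixtures of unit-covariance Gaussians with bounded means, with any number of components. It does not cover truncated Gaussians, which Zollo et al. (2024) use in their example.

#### 5.1.2 Competing Selectors

**Definition 2.** A selector is *$k$-linear* for $h$ if, on each cell, it is the indicator of a union of at most $k$ halfspaces. The halfspaces may differ between cells and may be empty or all of $\mathbb R^d$. For a family $\mathcal H$ of recalibrators, let

$$
\operatorname{OPT}_k(\beta,\Gamma)=\inf\big\{\text{SR-ECE}(g,h):\ h\in\mathcal H,\ g\text{ is $k$-linear},\ \operatorname{cov}(g)\ge\beta,\ \operatorname{GL}(g,h)\le\Gamma\big\}.
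$$

Taking $\Gamma=1$ removes the restriction on grouping loss.

#### 5.1.3 Computational Model

Real arithmetic, Gaussian sampling, and evaluating $h$ or its cell have unit cost.

For lower bounds we use statistical queries (Kearns, 1998). An SQ algorithm of *cost* $Q$ requests at most $Q$ expectations of functions $\phi(x,y)\in[-1,1]$. Each is answered with an adversarial error of at most $1/Q$. Our algorithm uses labels only through such averages. The law of $x$ is known in our lower bounds, so unlabeled samples are free.

### 5.2 Main Theoretical Results

Throughout,

$$
\omega=1+\min\{\Gamma/\varepsilon^2,\ 1/\varepsilon\}.
$$

#### 5.2.1 Reaching the Joint Optimum

**Theorem 1.** *Let the embedding be $K$-smoothed, and let $\mathcal H$ be a finite family of recalibrators with at most $M$ cells each. Let $k\ge1$, $\Gamma\ge0$ and $\beta,\varepsilon\in(0,1]$. Put $L=\log(C_0dkKM/(\beta\varepsilon))$, where $C_0$ is a large absolute constant. The algorithm of Section 4 uses*

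$$
\operatorname{poly}(|\mathcal H|)\cdot\exp\big(O(k^4K^2\omega^2L^4)\big)
$$

*time and i.i.d. samples. With probability at least $0.9$, it returns $h\in\mathcal H$ and a randomized selector $g$ with*

$$
\operatorname{cov}(g)\ge\beta,\qquad \text{SR-ECE}(g,h)\le\operatorname{OPT}_k(\beta,\Gamma)+\varepsilon .
$$

**Corollary 1.** *In the setting of Theorem 1, suppose some $h\in\mathcal H$ and $k$-linear selector of coverage at least $\beta$ satisfy $\mathbb E[(\eta-h)^2\mid\text{accept}]\le\varepsilon^2$. Then, with probability at least $0.9$, coverage at least $\beta$ and SR-ECE at most $2\varepsilon$ are attained in time $\operatorname{poly}(|\mathcal H|)\exp(O(k^4K^2L^4))$.*

Indeed, that pair has grouping loss at most $\varepsilon^2$ and SR-ECE at most $\varepsilon$, so we may take $\Gamma=\varepsilon^2$.

**Intuition and interpretation.** Corollary 1 describes the situation for which selective recalibration was designed: a simple recalibrator is right on a large region, and the remaining data are outliers.

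Low-degree polynomials resolve the competing region except in a thin band around its boundary. Suppose the accuracy in the region is close to $c$. Then $|p_1-cp_0|$ is small in its interior. If it is also small in the band, we can accept the band too, and lose no coverage. If it is large in the band, it falls steeply across the boundary, and its gradient reveals part of the unknown normal vector. Adding that direction to $V$ makes the band thinner.

What remains unresolved is cancellation inside the band. By Cauchy–Schwarz, a band holding a fraction $1/\omega$ of the accepted mass contributes at most $\min\{\sqrt{\Gamma/\omega},1/\omega\}$. Resolving such a band takes degree about $\omega^2$.

#### 5.2.2 Necessity of the Running Time

For the next two theorems, $x\sim N(0,I_d)$, which is $1$-smoothed. The classifier is binary with constant, unequal logits. Its temperature scalings are therefore the constant confidences in $(1/2,1)$, each with one cell. Let $\mathcal H$ be any set of these containing $1/2+\varepsilon$.

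**Theorem 2.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$, $d\ge10/\varepsilon^2$ and $\Gamma\ge0$. Suppose an SQ algorithm attains coverage at least $1/2$ and SR-ECE at most $\varepsilon$, with probability at least $1/2$, whenever $\operatorname{OPT}_1(1/2,\Gamma)=0$. Then its cost is at least*

$$
\exp\big(c\,(\omega^2+\log d\,\log(1/\varepsilon))\big).
$$

*This holds even if it may output an arbitrary randomized selector.*

**Intuition and interpretation.** An oscillation of width $1/\omega$ and height $\varepsilon\omega$ at the boundary of a halfspace can cancel a bias of $\varepsilon$ over the whole halfspace. Its grouping loss is only about $\varepsilon^2\omega$, and it is almost invisible from other directions.

For fixed $k,K,\beta$, with $M$ and $|\mathcal H|$ polynomial in $d/\varepsilon$, Theorems 1 and 2 give the following worst-case SQ costs in the range of Theorem 2.

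| Grouping loss | Logarithm of the cost, up to factors $\operatorname{polylog}(d/\varepsilon)$ |
|---|---|
| $\Gamma\le\varepsilon^2$ | $1$ (quasi-polynomial, but not polynomial) |
| $\varepsilon^2\le\Gamma\le\varepsilon$ | $\Gamma^2/\varepsilon^4$ |
| $\Gamma\ge\varepsilon$ | $1/\varepsilon^2$ |

#### 5.2.3 Unions versus Intersections

**Theorem 3.** *Let $\varepsilon\le\varepsilon_0$ and $d\ge10/\varepsilon^2$. Suppose it is promised that an intersection of two halfspaces, paired with some $h\in\mathcal H$, has coverage at least $\varepsilon$, zero SR-ECE and zero grouping loss. Any SQ algorithm that attains coverage at least $\varepsilon$ and SR-ECE at most $\varepsilon$ with probability at least $1/2$ has cost at least $\exp(c/\varepsilon^2)$.*

**Intuition and interpretation.** For a union of two halfspaces, Theorem 1 solves the same task in quasi-polynomial time. Every boundary band of a union has a large accepted interior next to it. An intersection can be a thin slab with no such interior.

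## 6 Conclusion

On smoothed subgaussian embeddings, with finitely many finitely-valued recalibrators, the best linear selective recalibrator can be matched at a cost controlled by its grouping loss. For statistical query algorithms in high dimension, this dependence is optimal up to polylogarithmic factors in the exponent. This gives a computational reason to look for regions that a recalibrator describes pointwise. It remains open whether the same guarantee can be achieved with an output that is itself linear, and whether the dependence on $k$ can be reduced.

### Broader Impact Statement

Our guarantees concern the accepted population as a whole. They do not ensure equal coverage or calibration across demographic groups, and the output selector may itself rely on errors that cancel.

# Appendix

## A Proof of Theorem 1

### A.1 Parameters and Two Gaussian Facts

Set

$$
\rho=e^{-2L},\qquad \nu=\frac1{256k\omega},\qquad \Lambda=\frac1{10\sqrt L},\qquad \delta=\frac{\nu\Lambda}{400},\qquad \sigma=\delta\Lambda,
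$$

$$
J=k\big(\lfloor4L/\sigma^2\rfloor+1\big),\qquad Z=11K\sqrt L,\qquad \zeta=\frac{\delta\rho}{2\sqrt d}.
$$

For large $C_0$ we have $\sigma\ge e^{-2L}$. Also $J=O(k^3\omega^2L^3)$. The grid for $c$ in Section 4.2 consists of the multiples of $\rho$ in $[0,1]$.

To define $b(x)\in V$, fix an orthonormal basis of $V$. Clip each coordinate of the projection of $x$ to $[-Z,Z]$, and round it to a multiple of $\zeta$. Whenever a predictor is fitted, $\dim V\le J$, so $b$ takes at most $e^{O(JL)}$ values.

The following facts are standard. The second is the Gaussian level-one inequality.

**Lemma 1.** *Let $\phi:\mathbb R^d\to[0,1]$ be measurable.*

*(a) If $\|a\|\le\Lambda$, then $\mathbb E\phi(x+a)\le e\,\mathbb E\phi(x)+e^{-12L}$.*

*(b) If $f(x)=\mathbb E_G\phi(x+\sigma G)>0$, then $\|\nabla\log f(x)\|\le\sigma^{-1}\sqrt{2\log(1/f(x))}$.*

*Proof.* (a) We have $\mathbb E\phi(x+a)=\mathbb E[\phi(x)\exp(a\cdot G_0-\|a\|^2/2)]$. The part where the exponent is at most $1$ contributes at most $e\,\mathbb E\phi(x)$. Changing measure back, the rest is at most

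$$
\mathbb P\big(a\cdot G_0>1-\|a\|^2/2\big)\le e^{-1/(8\Lambda^2)}\le e^{-12L}.
$$

(b) Let $\mathbb E'$ weight $G$ by $\phi(x+\sigma G)/f(x)$. Then $\nabla\log f(x)=\sigma^{-1}\mathbb E'G$. For a unit vector $u$ and $s>0$, Jensen's inequality gives

$$
s\,u\cdot\mathbb E'G\le\log\mathbb E'e^{s\,u\cdot G}\le s^2/2+\log(1/f(x)).
$$

Optimize over $s$ and $u$. ∎

### A.2 Details on the Auxiliary Predictor

**Lemma 2** (after Hébert-Johnson et al., 2018). *Let $\phi_1,\dots,\phi_N$ be functions of $(z,b)$ with values in $[-1,1]$, and let $\alpha\in(0,1)$. In time $\operatorname{poly}(N,1/\alpha)$ one can compute a predictor $p$, with values in a grid $\mathcal A\subset[0,1]^2$ of size $\operatorname{poly}(1/\alpha)$, such that with probability at least $1/2$,*

$$
\big|\mathbb E[\phi_j\,(\xi-p)\cdot s(p)]\big|\le\alpha\qquad\text{for all $j$ and all }s:\mathcal A\to[-1,1]^2. \tag{2}
$$

*Proof.* Use a grid of spacing at most $\alpha^2/64$, and start from a constant $p$. On fresh samples, estimate the vectors $\mathbb E[\phi_j(\xi-a)\mathbf 1\{p=a\}]$, with total $\ell_1$ error over $a$ at most $\alpha/4$ for each $j$. If their estimated total $\ell_1$ norm is at most $3\alpha/4$ for every $j$, stop. Then (2) holds.

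Otherwise, the estimated signs give $j$ and $s$ with $\mathbb E[\phi_j(\xi-p)\cdot s(p)]\ge\alpha/2$. Replacing $p$ by $p+(\alpha/4)\phi_js(p)$ lowers $\mathbb E\|\xi-p\|^2$ by at least $\alpha^2/8$. Projecting onto $[0,1]^2$ and rounding to the grid raises it by at most $\alpha^2/16$. Thus at most $32/\alpha^2$ updates occur, and we impose this limit. Hoeffding's inequality makes all estimates accurate with probability at least $1/2$ from polynomially many samples. ∎

Put $\ell_0=\lceil12L\rceil$, $\Omega_0=2e\ell_0/\delta$ and $D=\lceil C_1k^2K^2\Omega_0^2\rceil$, for a large absolute constant $C_1$. Thus $D=O(k^4K^2\omega^2L^3)$. The algorithm applies Lemma 2 to all functions

$$
\mathbf 1\{b=b'\}\,\mathbf 1\{\|z\|_\infty\le Z\}\,(z/Z)^{\mathbf j},
$$

where $b'$ is a value of $b$ and $\mathbf j$ is a multi-index of degree less than $D$. With $N$ the number of these functions, it takes

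$$
\alpha=\frac{e^{-12L}}{N(k\Omega_0Z)^D}.
$$

Both $N$ and $1/\alpha$ are at most $e^{O((D+J)L)}$.

Now fix a region $R=\bigcup_{i\le k}H_i$, where $H_i=\{w_i\cdot x\ge t_i\}$ and $\|w_i\|=1$. Halfspaces may repeat. Let $w_i^\perp$ be the component of $w_i$ orthogonal to $V$, and define

$$
\theta_i=\max\{\|w_i^\perp\|,\rho\},\qquad u_i=\frac{w_i^\perp}{\theta_i},\qquad m_i(x)=\frac{w_i\cdot x-t_i}{\theta_i}.
$$

The $i$th *band* is $B_i=\{|m_i(x)|\le4\delta\}$. Let $B=\bigcup_iB_i$.

**Lemma 3.** *Suppose (2) holds. There are $[0,1]$-valued functions $q^-,q^+$ of $(x,G)$ with $q^-\le\mathbf 1_R\le q^+$, both equal to $\mathbf 1_R$ outside $B$, such that*

$$
\big|\mathbb E[q\,(\xi-p)\cdot s(p)]\big|\le\rho\qquad\text{for }q\in\{1,q^-,q^+\}\text{ and all }s:\mathcal A\to[-1,1]^2. \tag{3}
$$

*Proof.* **A smooth step.** Let $a=e/\delta$, and let $S$ be the distribution function of the density proportional to $(\sin(at)/(at))^{2\ell_0}$. This expression is at least $2/3$ for $|at|\le\ell_0^{-1/2}$. Its integral over $[\delta,\infty)$ is at most $e^{1-2\ell_0}/a$. Hence

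$$
S(-\delta)=1-S(\delta)\le\sqrt{\ell_0}\,e^{1-2\ell_0}\le e^{-12L}.
$$

The function $S$ is entire of exponential type $\Omega_0$ and is bounded by $1$ on $\mathbb R$. Bernstein's inequality for such functions gives $|S^{(j)}|\le\Omega_0^j$ on $\mathbb R$.

**Approximating the region.** Put $\tilde m_i=(w_i\cdot b-t_i)/\theta_i+u_i\cdot z$. If no coordinate of $b$ was clipped, then

$$
|\tilde m_i-m_i|\le\delta/2+\sigma|u_i\cdot G|.
$$

By the tail bounds, $|\tilde m_i-m_i|\le\delta$ for all $i$, except with probability at most $2ke^{-12L}$. Define

$$
Q^\pm(z,b)=1-\prod_i\big(1-S(\tilde m_i\pm2\delta)\big).
$$

Outside $B$, set $q^\pm=\mathbf 1_R$. Inside $B$, set $q^-=Q^-\mathbf 1_R$ and $q^+=\max\{Q^+,\mathbf 1_R\}$. When $|\tilde m_i-m_i|\le\delta$, the following hold up to $e^{-12L}$:

- $S(\tilde m_i-2\delta)$ is $0$ if $m_i<0$, and $1$ if $m_i>4\delta$;
- $S(\tilde m_i+2\delta)$ is $0$ if $m_i<-4\delta$, and $1$ if $m_i\ge0$.

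Therefore $\mathbb E|Q^\pm-q^\pm|\le3ke^{-12L}$.

**Passing to polynomials.** For each fixed $b$, expand $Q^\pm$ about $z=0$ to degree $D-1$. By the Leibniz rule, the coefficients have magnitude at most $(k\Omega_0)^D$, and the remainder is at most $(\Omega_0\sum_i|u_i\cdot z|)^D/D!$.

Subgaussianity gives $(\mathbb E|u_i\cdot z|^D)^{1/D}=O(K\sqrt D)$. The expected remainder is thus at most

$$
\big(O(kK\Omega_0/\sqrt D)\big)^D\le e^{-D}\le e^{-12L}.
$$

Also $\mathbb P(\|z\|_\infty>Z)\le4d\,e^{-Z^2/(8K^2)}\le e^{-12L}$.

Each of $1,q^-,q^+$ is therefore within $5ke^{-12L}$, in mean absolute value, of a linear combination of the test functions whose coefficients have $\ell_1$ norm at most $N(k\Omega_0Z)^D$. Since $|(\xi-p)\cdot s(p)|\le2$, inequality (2) bounds the left side of (3) by $11ke^{-12L}\le\rho$. ∎

### A.3 A Heavy Band Reveals a Direction

For a function $A(z,b)\in[0,1]$, call $B_i$ *heavy* if

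$$
\mathbb E[A\mathbf 1_{B_i}]>\nu\,\mathbb E[A\mathbf 1_{H_i}]+\rho .
$$

**Lemma 4.** *If $B_i$ is heavy for $A$, then $\|w_i^\perp\|\ge\rho$. Moreover, estimate (1) at a fresh $x$ using $\lceil32d\sigma^{-4}e^{6L}\rceil$ draws of $G$. With probability at least $e^{-5L}/2$, adding the estimate to $V$ multiplies $\|w_i^\perp\|^2$ by at most $1-\sigma^2$.*

*Proof.* The density of $w_i\cdot x$ is at most $1$. If $\|w_i^\perp\|<\rho$, then $\mathbb P(B_i)\le8\delta\rho\le\rho$, so $B_i$ is not heavy. Hence $u=u_i$ is a unit vector orthogonal to $V$, and

$$
m_i(x+tu)=m_i(x)+t,\qquad b(x+tu)=b(x).
$$

Let $F(x)=\mathbb E_GA(x+\sigma G,b(x))$, and write $\nabla F$ for the vector (1). The derivative of $F$ along $u$ is $u\cdot\nabla F$. Put $I=\mathbb E[F\mathbf 1_{B_i}]$, so that $I>\nu\,\mathbb E[F\mathbf 1_{H_i}]+\rho$.

**Shifting the band lowers $F$.** For $t\in[\Lambda/2,\Lambda]$, Lemma 1(a) gives

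$$
\mathbb E[F(x+tu)\mathbf 1_{B_i}(x)]\le e\,\mathbb E\big[F(x)\mathbf 1\{|m_i(x)-t|\le4\delta\}\big]+e^{-12L}.
$$

The average of the last indicator over $t\in[\Lambda/2,\Lambda]$ is at most $(16\delta/\Lambda)\mathbf 1_{H_i}(x)$. Since $16e\delta/\Lambda\le\nu/8$, some such $t$ satisfies

$$
\mathbb E[F(x+tu)\mathbf 1_{B_i}(x)]\le I/8 .
$$

Points with $F(x)<eF(x+tu)$ contribute at most $eI/8$ to $I$. Points with $F(x)<\rho/4$ contribute at most $I/4$. As $F\le1$, the event

$$
E=\{F(x)\ge\rho/4,\ F(x+tu)\le F(x)/e\}
$$

has probability at least $\rho/4$.

**The decrease occurs on a set of noticeable mass.** Define

$$
\mathcal S=\Big\{x:\ F(x)\ge e^{-3L},\ -u\cdot\nabla F(x)\ge\frac{F(x)}{2\Lambda}\Big\}.
$$

Wherever $F\ge e^{-3L}$, Lemma 1(b) gives $\|\nabla F\|/F\le3\sqrt L/\sigma$.

For $x\in E$, follow $x+su$ from $s=0$ until $F$ first equals $F(x)/e$. Along this segment $F\ge\rho/(4e)\ge e^{-3L}$, and $\log F$ falls by $1$. Points outside $\mathcal S$ account for at most half of that fall. So the set $\{s\in[0,\Lambda]:x+su\in\mathcal S\}$ has length at least $\sigma/(6\sqrt L)$.

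By Fubini's theorem, some $s\in[0,\Lambda]$ has $\mathbb P(x+su\in\mathcal S)\ge\rho\sigma/3$. Lemma 1(a) then gives

$$
\mathbb P(x\in\mathcal S)\ge(\rho\sigma/3-e^{-12L})/e\ge e^{-5L}.
$$

**Estimating the gradient.** On $\mathcal S$,

$$
\|\nabla F\|\ge e^{-3L},\qquad \frac{|u\cdot\nabla F|}{\|\nabla F\|}\ge\frac{\sigma}{6\Lambda\sqrt L}\ge\frac{3\sigma}2 .
$$

An average of $n$ draws has mean squared error at most $d/(n\sigma^2)$. With probability at least $1/2$, its error is therefore at most $\sigma e^{-3L}/4$. The normalized estimate $v$ is then within $\sigma/2$ of the normalized gradient, so $|u\cdot v|\ge\sigma$. Since $u\perp V$, adding $v$ to $V$ removes at least a fraction $\sigma^2$ of $\|w_i^\perp\|^2$. ∎

### A.4 Without Heavy Bands, a Good Selector Exists

For the cell $C$ and region $R$, define

$$
\pi=\mathbb P(x\in C\cap R),\qquad \bar c=\mathbb E[y\mid x\in C\cap R],\qquad \Delta=\mathbb E[\mathbf 1_{C\cap R}(\eta-\bar c)^2].
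$$

Assume $\pi>0$, and fix a grid point $c$ within $\rho$ of $\bar c$.

**Lemma 5.** *Suppose (2) holds and no band is heavy for either $p_0$ or $|p_1-cp_0|$. Then some $\psi:\mathcal A\to[0,1]$ satisfies*

$$
\big|\mathbb E[\mathbf 1_C\psi(p)]-\pi\big|=O(k\rho),
$$

$$
\big|\mathbb E[\mathbf 1_C\psi(p)(y-\bar c)]\big|\le4\min\big\{k\nu\pi,\sqrt{k\nu\pi\Delta}\big\}+O(\sqrt{k\rho}),
$$

*with absolute implied constants that do not depend on $C_0$.*

*Proof.* Write $\approx$ and $\lesssim$ for equality and inequality up to an additive $O(k\rho)$.

Let $\ell$ be either of the linear maps $\ell(a)=a_0$ and $\ell(a)=a_1-\bar ca_0$. Put $A=|\ell(p)|$ and $r(x)=\mathbb E[\ell(\xi)\mid x]$. Thus $r=\mathbf 1_C$ in the first case, and $r=\mathbf 1_C(\eta-\bar c)$ in the second.

Summing over the bands and using $H_i\subseteq R$ gives

$$
\mathbb E[A\mathbf 1_B]\lesssim k\nu\,\mathbb E[A\mathbf 1_R].
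$$

By (3) and the independence of $G$,

$$
\mathbb E[Aq^-]\approx\mathbb E[r\,\operatorname{sign}(\ell(p))\,q^-]\le\mathbb E[|r|\mathbf 1_R].
$$

Since $\mathbf 1_R\le q^-+\mathbf 1_B$ and $k\nu\le1/2$, these two bounds imply

$$
\mathbb E[|\ell(p)|\mathbf 1_B]\lesssim2k\nu\,\mathbb E[|r|\mathbf 1_R]. \tag{4}
$$

Apply (3) and (4) with $\ell(a)=a_0$. The mass missed by $q^-$ satisfies

$$
\mu:=\mathbb E[\mathbf 1_C(\mathbf 1_R-q^-)]\le\mathbb E[\mathbf 1_C(q^+-q^-)]\approx\mathbb E[p_0(q^+-q^-)]\lesssim2k\nu\pi. \tag{5}
$$

Now set $\psi(a)=\mathbb E[q^+\mid p=a]$. Two applications of (3) give

$$
\mathbb E[\mathbf 1_C\psi(p)]\approx\mathbb E[p_0\psi(p)]=\mathbb E[p_0q^+]\approx\mathbb E[\mathbf 1_Cq^+]\ge\pi. \tag{6}
$$

For $\ell(a)=a_1-\bar ca_0$ and $r=\mathbf 1_C(\eta-\bar c)$, similarly,

$$
\mathbb E[\mathbf 1_C\psi(p)(y-\bar c)]\approx\mathbb E[\ell(p)q^+]\approx\mathbb E[rq^-]+\mathbb E[\ell(p)(q^+-q^-)].
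$$

Since $\mathbb E[r\mathbf 1_R]=0$, the first term on the right equals $-\mathbb E[r(\mathbf 1_R-q^-)]$. By $|r|\le\mathbf 1_C$ and Cauchy–Schwarz, its magnitude is at most $\min\{\mu,\sqrt{\mu\Delta}\}$. By (4), the second term has magnitude at most $2k\nu\min\{\pi,\sqrt{\pi\Delta}\}+O(k\rho)$. Together with (5), this proves the second claim.

Finally, if $\mathbb E[\mathbf 1_C\psi(p)]>\pi$, scale $\psi$ down to make them equal. This preserves the second claim and, with (6), gives the first. ∎

### A.5 Completing the Proof

Let $\tau=\beta\varepsilon/16$. If the set defining $\operatorname{OPT}=\operatorname{OPT}_k(\beta,\Gamma)$ is empty, only the coverage and running-time claims below are needed. Otherwise fix a pair $(g^*,h^*)$ in that set with SR-ECE at most $\operatorname{OPT}+\varepsilon/4$. Write $\beta^*=\operatorname{cov}(g^*)$.

**The lists contain suitable predictors.** Consider a cell $C$ of $h^*$ and the region $R$ that $g^*$ uses there. If $\pi=0$ or $R=\mathbb R^d$, a constant $\psi$ reproduces $g^*$ on $C$.

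Otherwise, call a round *good* if its predictor meets the hypotheses of Lemma 5. Conditional on the past, a round satisfies (2) with probability at least $1/2$. If it does so and is not good, some band is heavy for one of the two functions in Lemma 5. The round chooses that function with probability at least $\rho/3$, and Lemma 4 applies.

Thus, with conditional probability at least $e^{-O(L)}$, a round either is good or multiplies $\|w_i^\perp\|^2$ by at most $1-\sigma^2$ for some $i$ with $\|w_i^\perp\|\ge\rho$. These norms start at $1$ and never increase, so the second outcome can occur at most $J$ times. A run therefore contains a good round with probability at least $e^{-O(JL)}$. After $e^{O(JL)}$ independent runs per cell, all cells of $h^*$ have a good round with probability at least $0.95$.

**A good selector lies in $\mathcal G_{h^*}$.** Combine the maps from Lemma 5 into a selector $g^\circ$. On a cell with confidence $v$,

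$$
\mathbb E[\mathbf 1_C(g^\circ-g^*)(y-v)]=\mathbb E[\mathbf 1_Cg^\circ(y-\bar c)]+(\bar c-v)\big(\mathbb E[\mathbf 1_Cg^\circ]-\pi\big).
$$

Across cells, the values of $\pi$ sum to $\beta^*$, and the values of $\Delta$ sum to at most $\beta^*\Gamma$. Cauchy–Schwarz gives

$$
\operatorname{err}(g^\circ,h^*)\le\operatorname{err}(g^*,h^*)+4\beta^*\min\{k\nu,\sqrt{k\nu\Gamma}\}+O(M\sqrt{k\rho}).
$$

We have $k\nu=1/(256\omega)$, and either $\omega\ge1/\varepsilon$ or $\omega\ge\Gamma/\varepsilon^2$. So the middle term is at most $\beta^*\varepsilon/4$. For large $C_0$, the last term is at most $\tau$, and $|\operatorname{cov}(g^\circ)-\beta^*|\le\tau$.

**The final optimization finds one.** On a cell, a member of $\mathcal G_h$ has the form

$$
g(x)=\sum_{p,a}\alpha_{p,a}\,\mathbb P_G(p=a),\qquad 0\le\alpha_{p,a}\le\lambda_p,\qquad \sum_p\lambda_p=1 .
$$

Estimate every $\mathbb E[\xi\,\mathbf 1\{p=a\}]$ to accuracy $\tau/(4M|\mathcal A|)$ in each coordinate, and round confidence values to $O(L)$ bits for this calculation. With probability at least $0.95$, the resulting estimates of $\operatorname{cov}$ and $\operatorname{err}$ are uniformly within $\tau$.

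Call $g$ *feasible* if its estimated coverage is at least $\beta+\tau$, or if $g\equiv1$, whose coverage is known. Every feasible selector has true coverage at least $\beta$. Its estimated SR-ECE is within $2\tau/\beta$ of the truth. The algorithm returns the feasible pair with least estimated SR-ECE.

Mix $g^\circ$ with the constant selector $1$ to obtain $g'$ of coverage $\min\{1,\operatorname{cov}(g^\circ)+3\tau\}$. Then $g'$ is feasible, its coverage is at least $\beta^*$, and its error exceeds that of $g^\circ$ by at most $3\tau$. Hence

$$
\text{SR-ECE}(g',h^*)\le\operatorname{OPT}+\varepsilon/2+4\tau/\beta .
$$

The returned pair has SR-ECE at most $\operatorname{OPT}+\varepsilon/2+8\tau/\beta=\operatorname{OPT}+\varepsilon$.

**Running time.** Each round costs $e^{O((D+J)L)}$, and there are $|\mathcal H|e^{O(JL)}$ rounds. For each $h$, the final program has size $e^{O((D+J)L)}$. It becomes a linear program after introducing variables for the absolute values and rescaling to make the denominator $1$. Since $(D+J)L=O(k^4K^2\omega^2L^4)$, the theorem follows. ∎

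## B Proofs of Theorems 2 and 3

### B.1 Hidden Directions

For a function $\chi:\mathbb R\to[-1/4,1/4]$ and a unit vector $u$, consider the instance

$$
\eta_u(x)=\tfrac12-3\varepsilon+\chi(u\cdot x).
$$

For small $\varepsilon$ this lies in $[0,1]$. A region on which $\chi(u\cdot x)$ has conditional mean $4\varepsilon$ is perfectly calibrated by the confidence $1/2+\varepsilon$. Its grouping loss is the conditional variance of $\chi(u\cdot x)$.

**Lemma 6.** *Let $0<\gamma\le\beta\varepsilon$. Suppose $\mathcal U$ is a finite set of unit vectors with $|\mathbb E[\chi(u\cdot x)\chi(u'\cdot x)]|\le\gamma^2/8$ for all distinct $u,u'\in\mathcal U$. If an SQ algorithm attains coverage at least $\beta$ and SR-ECE at most $\varepsilon$ with probability at least $1/2$ on each of these instances, its cost is at least $\min\{1/\gamma,\ \gamma^2|\mathcal U|-1\}$.*

*Proof.* Let $|f|\le2$, and suppose $n$ vectors $u\in\mathcal U$ satisfy $|\mathbb E[f(x)\chi(u\cdot x)]|>\gamma$. Summing with the appropriate signs and applying Cauchy–Schwarz gives

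$$
n^2\gamma^2\le4\big(n/16+n^2\gamma^2/8\big),
$$

so $n\le1/(2\gamma^2)$.

Suppose the cost $Q$ is less than $1/\gamma$. Let the oracle answer according to $\eta\equiv1/2-3\varepsilon$ whenever that answer is valid. Fix the algorithm's randomness, and consider its run on these answers. Apply the bound above to $f=\phi(\cdot,1)-\phi(\cdot,0)$ for each query $\phi$, and to $f=g$ for the output.

For all but $(Q+1)/(2\gamma^2)$ vectors $u$, every answer is valid and $|\mathbb E[g(x)\chi(u\cdot x)]|\le\gamma$. For such $u$, if $\operatorname{cov}(g)\ge\beta$, the accepted accuracy is at most $1/2-2\varepsilon$. Every available confidence exceeds $1/2$, so the algorithm fails. Averaging over its randomness and over $u$ gives $Q+1\ge\gamma^2|\mathcal U|$. ∎

Independent uniform unit vectors satisfy $\mathbb P(|u\cdot u'|>s)\le2e^{-ds^2/2}$. By a union bound, there is a set $\mathcal U_s$ of $\lfloor e^{ds^2/4}\rfloor$ unit vectors whose pairwise inner products have magnitude at most $s$.

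Below, $X\sim N(0,1)$ has density $\varphi$, and $\varepsilon$ is sufficiently small.

### B.2 Proof of Theorem 2

**Part I: zero grouping loss.** Let $m=\lfloor\log(1/(32\varepsilon))/12\rfloor$ and $a=\sqrt m$. Let $P_j$ be the Legendre polynomials, and put $\tilde P_j(t)=P_j(t/a-3)$. Define

$$
\kappa(t)=\frac{4\varepsilon\,\mathbf 1\{2a\le t\le4a\}}{\varphi(t)}\sum_{j=0}^m\frac{2j+1}{2a}\,\mathbb E[\tilde P_j(X)]\,\tilde P_j(t).
$$

By orthogonality on $[2a,4a]$, we have $\mathbb E[\kappa(X)P(X)]=4\varepsilon\,\mathbb EP(X)$ for every polynomial $P$ of degree at most $m$.

The bounds $|P_j(t)|\le\max\{1,2|t|\}^j$ and $(\mathbb E|X|^m)^{1/m}\le\sqrt m$ give $|\mathbb E\tilde P_j(X)|\le8^m$. Hence

$$
|\kappa|\le4\varepsilon\cdot\frac{\sqrt{2\pi}\,e^{8m}(m+1)^2\,8^m}{2a}\le4\varepsilon e^{12m}\le\frac18 .
$$

Take $\chi=4\varepsilon-\kappa$. It equals $4\varepsilon$ on $(-\infty,0]$, so the halfspace $\{u\cdot x\le0\}$ has zero SR-ECE and zero grouping loss.

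The function $\chi$ has no Hermite components of degree at most $m$. Its Hermite expansion therefore gives

$$
|\mathbb E[\chi(u\cdot x)\chi(u'\cdot x)]|\le|u\cdot u'|^{m+1}/16 .
$$

Apply Lemma 6 with $\mathcal U_{d^{-1/4}}$ and $\gamma=d^{-(m+1)/8}\le\varepsilon/2$. Since $\log(1/\gamma)=O(\log^2d)$, while the set has $\lfloor e^{\sqrt d/4}\rfloor$ elements, the cost is at least

$$
1/\gamma=\exp\big(\Omega(\log d\,\log(1/\varepsilon))\big).
$$

**Part II: cancellation at the boundary.** Put $\lambda=\min\{\Gamma/\varepsilon^2,1/\varepsilon\}/1000$. If $\lambda<8$, then $\omega$ is bounded and Part I suffices. Otherwise define

$$
\chi(t)=\frac{a}{\lambda}\int_\lambda^{2\lambda}\sin(st)\,ds ,
$$

with a new amplitude $a>0$ chosen so that $\mathbb E[\chi(X)\mid X\ge0]=4\varepsilon$.

Two integrations by parts and $\int_0^\infty|\varphi''|<1/2$ give, for $s\ge4$,

$$
\int_0^\infty\sin(st)\varphi(t)\,dt\ge\frac{\varphi(0)}s-\frac1{2s^2}\ge\frac1{4s}.
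$$

Thus $\mathbb E[\chi(X)\mid X\ge0]\ge a/(4\lambda)$, and $a\le16\varepsilon\lambda<1/4$.

The halfspace $\{u\cdot x\ge0\}$ has zero SR-ECE. Since $|\chi(t)|\le a\min\{1,2/(\lambda|t|)\}$, its grouping loss is at most

$$
2\varphi(0)\int_0^\infty\chi(t)^2\,dt\le\frac{3.2\,a^2}{\lambda}\le820\,\varepsilon^2\lambda\le\Gamma .
$$

Let $X,X'$ be jointly Gaussian, each standard, with correlation of magnitude at most $1/2$. For $s,s'\ge\lambda$, both $sX+s'X'$ and $sX-s'X'$ have variance at least $\lambda^2$. Hence $|\mathbb E[\sin(sX)\sin(s'X')]|\le e^{-\lambda^2/2}$, and

$$
|\mathbb E[\chi(X)\chi(X')]|\le a^2e^{-\lambda^2/2}\le\gamma^2/8,\qquad \gamma:=\tfrac\varepsilon2e^{-\lambda^2/8}.
$$

The last inequality uses $\lambda\ge8$.

Apply Lemma 6 with $\mathcal U_{1/2}$. Since $\lambda^2\le10^{-7}d$ and $\varepsilon^2\ge10/d$, we have $\gamma^2|\mathcal U_{1/2}|\ge e^{d/20}$. The cost is therefore at least $e^{\lambda^2/8}=e^{\Omega(\omega^2)}$.

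Both families satisfy the promise of the theorem. Taking the larger bound completes the proof. ∎

### B.3 Proof of Theorem 3

Let $\lambda=1/\varepsilon$ and

$$
\chi(t)=4\varepsilon-4\pi\varepsilon\max\{0,-\cos(\lambda t)\}.
$$

On the slab $|u\cdot x|\le\pi/(2\lambda)$, we have $\chi(u\cdot x)=4\varepsilon$. This slab is an intersection of two halfspaces. It has mass at least $\varepsilon$, zero SR-ECE and zero grouping loss.

The function $\chi$ is Lipschitz and periodic, with mean zero over a period. Its Fourier series converges absolutely, with coefficients of magnitude at most $1/4$. For $X,X'$ as above,

$$
\big|\mathbb Ee^{i\lambda(jX+j'X')}\big|\le e^{-\lambda^2(j^2+j'^2)/4}.
$$

Consequently,

$$
|\mathbb E[\chi(X)\chi(X')]|\le\frac1{16}\Big(\sum_{j\ne0}e^{-\lambda^2j^2/4}\Big)^2\le e^{-\lambda^2/2}.
$$

Apply Lemma 6 with $\beta=\varepsilon$, $\gamma=e^{-\lambda^2/8}\le\varepsilon^2$ and $\mathcal U_{1/2}$. Since $d\ge10\lambda^2$, we have $\gamma^2|\mathcal U_{1/2}|\ge2/\gamma$. The cost is at least $1/\gamma=\exp(1/(8\varepsilon^2))$. ∎
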